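# How Accurate Can Memory Optimal Low-Rank Approximation Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass algorithms that receive the columns of a matrix $M\in[0,1]^{m\times n}$ in random order and output, from their final memory, a matrix of rank at most $k$. Its squared Frobenius error must exceed the optimum by at most $\varepsilon mn$, for every $M$. For $2\le k\le\min(m,n)$ and $\varepsilon\le1/100$, we prove that this takes
$$\Omega\Big(\min\Big\{mn,\ k(m+n)+\frac{k^2}{\varepsilon^2}+\frac{mk^3}{n^2\varepsilon^3}\Big\}\Big)$$
bits, even if every entry is read and computation is free. We match the bound up to logarithmic factors, with an algorithm that chooses which entries to read. Hence, when the output is smaller than $M$ by at least a logarithmic factor, the best error attainable with memory proportional to the output is $\sqrt{k/(m+n)}+(k/n)^{2/3}$, up to logarithmic factors. The cubic term disappears with two passes in an arbitrary order.

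## 1 Introduction

We ask how well a large matrix $M\in[0,1]^{m\times n}$ can be approximated in rank $k$ when its columns are seen once, in random order, and memory is scarce. Yun, Lelarge and Proutiere [YLP15] designed an algorithm for this model, SLA, which stores only $O(k(m+n))$ numbers, the size of its output. Its mean-square distance to the best rank $k$ approximation $M^{(k)}$ vanishes when $ks_{k+1}(M)=o(\sqrt{mn})$. We determine how far such a guarantee can be pushed when it has to hold for all bounded matrices.

An algorithm with $S$ bits receives the columns and their indices in a uniformly random order. Between two columns it is in one of $2^S$ states. It has free access to the time, to a random string, and to unlimited computation. Its output $\hat M$ has rank at most $k$ and is determined by the final state and the random string. We call it *$\varepsilon$-accurate* if for every $M$, with probability at least $2/3$,
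$$\|M-\hat M\|_F^2\le\|M-M^{(k)}\|_F^2+\varepsilon mn. \tag{1}$$

Our main results are Theorems 5 and 11. For $2\le k\le m\wedge n$ and $0<\varepsilon\le1/100$, they place the least memory of an $\varepsilon$-accurate algorithm between $\Omega(\Psi)$ and $\Psi\log^{O(1)}(mn/\varepsilon)$ bits, where
$$\Psi=\min\Big\{mn,\ k(m+n)+\frac{k^2}{\varepsilon^2}+\frac{mk^3}{n^2\varepsilon^3}\Big\}. \tag{2}$$

The first term of the sum is the size of the output. The second is the cost of the right factor: early columns must be summarized before the best directions are known. The third is the cost of the left factor: the best directions may become apparent only when too few columns remain to estimate them.

For memory optimal algorithms and fixed $k\ge2$, formula (2) gives three regimes, up to logarithmic factors (Corollary 12).

| Shape | Best error $\varepsilon$ |
|---|---|
| $\log n\ll m\le n$ | $n^{-1/2}$ |
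| $n\le m\le n^{4/3}$ | $m^{-1/2}$ |
| $m\ge n^{4/3}$ and $\log m\ll n$ | $n^{-2/3}$ |

**Notations.** The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, padded with zeros, and $\|A\|$ is its operator norm. We write $|A|=(A^\top A)^{1/2}$ and $\|A\|_{(k)}^2=\sum_{i\le k}s_i(A)^2$. The latter defines a norm, and $\|AB\|_F\le\|A\|_{(k)}\|B\|$ when $B$ has rank at most $k$. The *gain* of $\hat A$ for $A$ is $\|A\|_F^2-\|A-\hat A\|_F^2$, and its *excess* is $\|A\|_{(k)}^2$ minus its gain. Thus (1) bounds the excess. Projectors are orthogonal, and $P^\perp=I-P$. Unless stated otherwise, constants are absolute.

## 2 Related Work

For $m\le n$ and a sampling rate $\log^4(m)/m\le\delta\le m^{-8/9}$, the bound of [YLP15] is
$$\frac{\|\hat M-M^{(k)}\|_F^2}{mn}=O\Big(k^2\Big(\frac{s_{k+1}^2(M)}{mn}+\frac{\log m}{\sqrt{\delta m}}\Big)\Big). \tag{3}$$
It is proved for the rank $k$ matrix that SLA forms before clipping its entries. The excess of a rank $k$ matrix is at most three times its squared distance to $M^{(k)}$ (§A.12), so (3) also bounds $\varepsilon$. Its second term never falls below $m^{-1/18}$, and its first term need not vanish. Our algorithm has no term in $s_{k+1}$. However, it samples whole rows and columns rather than independent entries, and we do not match the running time of SLA.

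In an arbitrary order, $O(k(m+n)/\varepsilon)$ words suffice [CW09]. For relative error, matching lower bounds up to the word size appear in [CW09, Woo14], and [PX24] adapts them to matrices with a spectral gap. These proofs append data that force the algorithm to reveal a chosen part of its earlier input. We borrow this random access idea. In our model nothing can be placed at the end of the stream, so the fluctuations of the random order have to do the choosing. The use of such fluctuations is familiar from regret lower bounds for online PCA [NKW16].

The closest lower bound we know is due to Kacham and Woodruff [KW24]. In our notation, they show that approximating the top singular vector in random order needs $\Omega(hm)$ bits, at a constant spectral ratio, when $h$ columns are heavy. For columns of equal norm, their instances correspond to $\varepsilon$ of order $1/n$, where (2) equals $mn$. We know of no earlier random-order bound for (1) above the output size when $\varepsilon\gg k/n$. Gap-free analyses of stochastic PCA [AL17, GKTY26] concern the directions of a population covariance, and their lower bounds count samples rather than bits.

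With two passes, [BWZ16] obtains relative error in turnstile streams using $O(km)+\mathrm{poly}(k/\varepsilon)$ words, based on a sketch with $O(k^2/\varepsilon^4)$ entries. For our more restricted problem, the corresponding term is $k^2/\varepsilon^2$ up to logarithms (§4.5).

Our algorithm takes from SLA the idea of learning a reference basis from a first batch. It also uses row and column sampling [FKV04], Frequent Directions [Lib13], and the telescoping estimator of multilevel Monte Carlo [Gil08].

## 3 Memory Lower Bound

The argument has three steps. We first show that a state from which many different projections of a random matrix can be recovered must be long. We then apply this to the right factor and to the left factor. Proofs are in the Appendix.

### 3.1 Step 1: States that serve many directions

**Lemma 1** *For all $\alpha,\rho\in(0,1)$ there is $c=c(\alpha,\rho)\in(0,1)$ with the following property. Let $\Theta$ be uniform in $\{\pm1\}^{r\times q}$, with $r\le cq$. Let $w$ be a random variable, and let $\xi$ be independent of $(\Theta,w)$. Let $Y\in\mathbb R^{r\times k}$ and $Z\in\mathbb R^{k\times q}$ be functions of $(w,\xi)$, with $\|Y\|\le1$. Suppose that for every projector $P=P(w)$ of rank at most $\rho r$, with probability at least $1/4$,*
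$$\|Y^\top\Theta-Z\|_F^2\le ckq\quad\text{and}\quad\|P^\perp Y\|_F^2\ge\alpha k. \tag{4}$$
*Then the mutual information satisfies $I(\Theta;w)\ge crq$.*

Our hard matrices have entries of both signs. A *signed algorithm* for $(m,n,k,\varepsilon)$ is one that achieves (1) with probability at least $1/2$ on every matrix in $[-1,1]^{m\times n}$. Allowing signs costs one unit of rank, which is why we assume $k\ge2$.

**Lemma 2** *For $2\le k\le m\wedge n$, an $\varepsilon$-accurate algorithm yields a signed algorithm for $(\lfloor m/2\rfloor,\,n,\,k-1,\,24\varepsilon+12/n)$ with the same memory.*

In the next two lemmas, $C_1$ is a sufficiently large constant, $S$ is the memory of a signed algorithm for $(m,n,k,\varepsilon)$, and $g$ is an integer with $g\ge C_1(1+n\varepsilon/k)$.

### 3.2 Step 2: The cost of the right factor

Take an $r\times n$ matrix of independent signs and repeat its rows. The squared singular values of the $r\times n$ matrix spread over $n\pm\Theta(\sqrt{rn})$. To capture this spread, the output directions must depend on the later columns. The output must also contain the coordinates of the early columns along those directions.

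**Lemma 3** *If $C_1k\le r\le\min(m,n/g^2)$, then $S=\Omega(rn)$.*

### 3.3 Step 3: The cost of the left factor

Now let the columns be noisy copies of $r$ hidden vectors. All vectors have the same number of copies, except for $k$ of them, which have $g$ more. These $k$ vectors cannot be recognized while many more than $g^2$ copies of each remain to be seen. Estimating one of them from $O(g^2)$ copies creates an excess of order $(n/r)\,m/g^2$. This is larger than the allowed $gm$ when $r\ll n/g^3$, so the algorithm has to remember all $r$ vectors.

**Lemma 4** *If $r$ is a positive multiple of $k$, $C_1g^3r\le n$ and $m\ge C_1n^2/(g^2r)$, then $S=\Omega(rm)$.*

These lemmas, together with a counting bound for the output, give the main lower bound.

**Theorem 5** *For $2\le k\le m\wedge n$ and $0<\varepsilon\le1/100$, every $\varepsilon$-accurate algorithm uses $\Omega(\Psi)$ bits.*

In both constructions, $s_{k+1}^2(M)=O(mn/r)$ with probability at least $0.9$. The hard matrices therefore satisfy the hypothesis $ks_{k+1}(M)=o(\sqrt{mn})$ of [YLP15] whenever $r/k^2\to\infty$.

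## 4 Deferred Low-rank Approximation Algorithm

This section presents Deferred Low-rank Approximation (DLA), which shows that Theorem 5 is tight. Number the columns in order of arrival and let $X=M/\sqrt{mn}$. Submatrices are always rescaled: $A_T$ consists of the columns in $T$ multiplied by $\sqrt{n/|T|}$, and a restriction to $d$ rows is multiplied by $\sqrt{m/d}$. For $0<\varepsilon\le1$ and a large constant $C$, set
$$L=C\log^2(2mn/\varepsilon),\qquad\eta^2=\frac{\varepsilon}{kL},\qquad b=\lceil L^2/\eta^2\rceil,\qquad J=\lceil\log_2\eta^{-2}\rceil.$$
If $n<2b$, DLA stores $M$. Otherwise, let $B$ and $F$ be the first and the last $b$ columns.

---
**Algorithm 1** Deferred Low-rank Approximation (DLA)

1. Draw independent uniform sets of rows. Let $Z$ be the restriction of $X$ to $m\wedge b$ rows. For $0\le j\le J$, let $X^j$ be its restriction to $m\wedge\lceil b2^{-j}/\eta^2\rceil$ rows.
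2. Store $Z_B$ and set $s=\max(s_k(Z_B),100\eta)$. Let $W$ hold the left singular vectors of $Z_B$ with singular values above $s/3$.
3. Choose the decision time $t$, and let $T=\{1,\dots,t\}$:
   - (a) $t=\lceil bs^2/\eta^2\rceil$ if this is at most $n/2$;
   - (b) otherwise, $t=n-b$ if $sb/n\le\eta$;
   - (c) otherwise, $t=n$.
4. From the first column until time $t$, maintain $Z_TZ_T^\top$ and the sketches of §4.2. Store $W^\top Z_T$.
5. At time $t$, compute $G$ as in §4.2 and set $\tilde G=WW^\top G$.
6. Form $\hat V=Z^\top\tilde G$, from $W^\top Z_T$ for the past columns and directly for the later ones.
7. During $F$, accumulate $X_FZ_F^\top\tilde G$ in cases (a) and (b), and $X_FZ_F^\top W$ in case (c).
8. With $\hat V_F=Z_F^\top\tilde G$, set $\hat U=X_F\hat V_F(\hat V_F^\top\hat V_F)^{-1}$.

**Output:** $\hat M=\sqrt{mn}\,\hat U\hat V^\top$

---

### 4.1 Step 1: Sampling rows and columns

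The analysis needs a single probabilistic fact.

**Lemma 6** *Let $\Sigma$ be the average of $yy^\top$ over a finite family of vectors $y\in\mathbb R^d$ of norm at most 1. Let $\Sigma'$ be the average over a uniform subfamily of size $q$. With probability at least $1-p$,*
$$\|\Sigma'^{1/2}-\Sigma^{1/2}\|=O\big(\log^{3/2}(2dq/p)/\sqrt q\big).$$

Let $Y$ be the matrix obtained by stacking $X$ on top of $Z$. By Lemma 6 and a union bound, the following hold with probability at least $0.9$. For every prefix $T$ and every $j$,
$$\big\||Z_T|-|X_T|\big\|\le\eta,\qquad\big\||X^j_T|-|X_T|\big\|\le\eta^22^{j/2}. \tag{5}$$
For $A\in\{X,Z,Y\}$, and for $T$ equal to $F$ or to any prefix,
$$\big\||A_T^\top|-|A^\top|\big\|\le L/\sqrt{|T|}. \tag{6}$$
The right side of (6) is at most $\eta$ when $|T|\ge b$. Lemmas 7 to 10 assume (5) and (6).

### 4.2 Step 2: Choosing the directions

Let $P_+$, $P_0$ and $P_-$ be the spectral projectors of $|Z_T|$ for $[2s,\infty)$, $[s/2,2s)$ and $[0,s/2)$. DLA keeps the range of $P_+$ and drops that of $P_-$. Choosing within the range of $P_0$ requires estimates of $\|X_Ty\|^2$ with error about $\eta^2$, whereas $Z_T$ only gives error $s\eta$.

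For each $j$, we run Frequent Directions on $Z$ with a sketch of $2^j$ columns. A step appends the new column to the sketch and computes the singular values $\sigma_i$ and right singular vectors $v_i$ of the result. It then multiplies on the right by the contraction whose columns are $(1-\sigma_{2^j+1}^2/\sigma_i^2)^{1/2}v_i$, for $i\le2^j$, with $0/0=0$. At time $t$ the sketch is therefore $Z_TQ_j$, for a contraction $Q_j$ that is not stored.

Each step subtracts from the covariance a multiple of a projector of rank $2^j+1$. Since $\|Z_T\|_F\le1$, summing traces gives
$$\|Z_T(I-Q_jQ_j^\top)Z_T^\top\|\le2^{-j}. \tag{7}$$
Applying the same contractions to the other row samples, we also maintain $X_T^jQ_j$ and $X_T^jQ_{j-1}$.

Write a vector in the range of $P_0$ as $y=Z_T^\top h$, and let $y_j=Q_jQ_j^\top y=Q_j(Z_TQ_j)^\top h$. Let $j_0$ be the least $j$ with $2^{-j}\le s^2$. The quadratic form
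$$\hat q(y)=\|X_T^{j_0}y_{j_0}\|^2+\sum_{j=j_0+1}^J\Big(\|X_T^jy_j\|^2-\|X_T^jy_{j-1}\|^2\Big)$$
can be evaluated from $h$ and the stored arrays.

**Lemma 7** *For every unit vector $y$ in the range of $P_0$, $\hat q(y)=\|X_Ty\|^2+O(J\eta^2)$.*

We have $\operatorname{rank}P_+<k$, because $s_k(Z_T)\le s+2\eta$. Let $k_0=\min(k-\operatorname{rank}P_+,\operatorname{rank}P_0)$. Let $V$ consist of an orthonormal basis of the range of $P_+$ and the top $k_0$ eigenvectors of $\hat q$.

**Lemma 8** $\|X_TV\|_F^2\ge\|X_T\|_{(k)}^2-O(kJ\eta^2)$.

Take polar decompositions $Z_T=O_Z|Z_T|$ and $X_T=O_X|X_T|$, and set $G=O_ZV$ and $U=O_XV$. The map $O_Z$ sends right singular vectors to left ones, so $G$ has orthonormal columns and can be computed from $Z_TZ_T^\top$ and the sketches. The contraction $U$ appears only in the analysis. Since $X_T^\top U=|X_T|V$ and $Z_T^\top G=|Z_T|V$,
$$\|X_T^\top U\|_F=\|X_TV\|_F,\qquad\|X_T^\top U-Z_T^\top G\|\le\eta. \tag{8}$$

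### 4.3 Step 3: Building the two factors

The time $t$ is late enough for a good choice on the prefix to be good for all of $X$. Let $P$ be the projector onto the span of $\hat V$.

**Lemma 9** *All singular values of $\hat V$ are at least $s/3$, and $\|XP\|_F^2\ge\|X\|_{(k)}^2-O(kJ\eta^2)$.*

The last $b$ columns then suffice for the left factor, even though $G$ may depend on them.

**Lemma 10** $\|\hat U\hat V^\top-XP\|_F^2=O(kJ\eta^2)$.

The excess of $\hat U\hat V^\top$ for $X$ is the sum of these two errors. It is $O(\varepsilon J/L)$, hence at most $\varepsilon/2$.

### 4.4 Required Memory

*Lines 1 to 5.* The matrices $Z_B$ and $Z_TZ_T^\top$ and the sketches take $O(Jb^2)$ words. The matrix $W$ has at most $9/s^2$ columns, and $t\le4bs^2/\eta^2$ in all three cases. So $W^\top Z_T$ takes $O(b^2)$ words.

*Lines 6 to 8.* The factors and the column indices take $O(k(m+n))$ words. Case (c) needs an additional $9m/s^2\le9mb^3/n^2$ words.

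When $n<2b$, storing $M$ takes $mn\le8mb^3/n^2$ words. Rounding is treated in §A.11. Since $b=O(kL^3/\varepsilon)$, we obtain:

**Theorem 11** *For $1\le k\le m\wedge n$ and $0<\varepsilon\le1$, DLA is $\varepsilon$-accurate and stores*
$$O(k(m+n))+\Big(\frac{k^2}{\varepsilon^2}+\frac{mk^3}{n^2\varepsilon^3}\Big)L^{O(1)}$$
*words of $O(\log(2mn/\varepsilon))$ bits. Storing $M$ instead whenever this is cheaper gives $\Psi L^{O(1)}$ bits.*

Solving Theorems 5 and 11 for $\varepsilon$ gives the limit for memory optimal algorithms.

**Corollary 12** *Let $2\le k\le m\wedge n$ and $\varepsilon^\star=\sqrt{k/(m+n)}+(k/n)^{2/3}$. Error $\varepsilon^\star\log^{O(1)}(mn)$ is attainable with $O(k(m+n))$ words of $O(\log mn)$ bits. Conversely, let $1\le\lambda\le c(m\wedge n)/k$ for a small constant $c$. Then any $\varepsilon$-accurate algorithm with $\lambda k(m+n)$ bits has $\varepsilon=\Omega(\varepsilon^\star/\sqrt\lambda)$.*

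### 4.5 General Streaming Model

Suppose now that the order is arbitrary and two passes are allowed. In the first pass, run Step 2 with $t=n$ and $s=\max(s_k(Z),100\eta)$. Lemmas 7 and 8 then use only (5), which does not depend on the order. In the second pass, compute $\hat V=Z^\top G$ and $X\hat V$, and output $\sqrt{mn}\,XP$. By (8), $\|XP\|_F^2\ge\|U^\top XP\|_F^2\ge\|XV\|_F^2-k\eta^2$.

**Theorem 13** *In two passes over an arbitrary order, (1) is attainable with probability $0.9$ using $O(k(m+n))+(k/\varepsilon)^2L^{O(1)}$ words.*

SLA has the same guarantee in its two models. Theorems 5 and 13 separate them. For fixed $k\ge2$ and $m=n^2$, a memory optimal algorithm reaches error $n^{-1+o(1)}$ with two passes in any order, but only $n^{-2/3+o(1)}$ with one pass in random order.

## 5 Conclusion

We determined, up to logarithmic factors and for $k\ge2$, the memory needed to approximate every bounded matrix in one random-order pass. Memory proportional to the output suffices down to the error $\varepsilon^\star$ and no further. Our lower bound does not cover nonnegative matrices with $k=1$. It does cover algorithms that sample entries independently, but we do not determine the best trade-off for a given sampling rate.

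## A Proofs

### A.1 Proof of Lemma 1

We use the following result ([KL17]; Theorem 9.2.4 in [Ver18]), always together with Markov's inequality.

**Proposition 14** *Let $y_1,\dots,y_q$ be independent copies of a centered vector $y$ with covariance $K$. If $\mathbb Ee^{\langle y,v\rangle}\le e^{v^\top Kv}$ for all $v$, then*
$$\mathbb E\Big\|\frac1q\sum_iy_iy_i^\top-K\Big\|=O\Big(\sqrt{\frac{\|K\|\operatorname{tr}K}q}+\frac{\operatorname{tr}K}q\Big).$$

For small $c$, we have $\|\Theta\Theta^\top-qI\|\le\alpha q/4$ with probability at least $7/8$. This event and (4) together imply $\|Z\|_F^2\le4kq$. We may therefore replace $Z$ by 0 whenever this bound fails.

The matrix $\mathbb E[YY^\top\mid w]$ has trace at most $k$. Let $P$ be its spectral projector for the eigenvalues above $k/(\rho r)$, which has rank at most $\rho r$. Put $f=\langle Z,Y^\top P^\perp\Theta\rangle$. With probability at least $1/8$,
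$$f=\operatorname{tr}(Y^\top P^\perp\Theta\Theta^\top Y)+\langle Z-Y^\top\Theta,\,Y^\top P^\perp\Theta\rangle\ge\alpha kq-\frac{\alpha kq}4-\sqrt{2c}\,kq\ge\frac{\alpha kq}2.$$
Hence $\mathbb Ef^2\ge\alpha^2k^2q^2/32$.

Let $\theta$ be $\Theta$ written as a vector. Since $\xi$ is independent of $(\Theta,w)$, we have $\mathbb E[f^2\mid\Theta,w]=\theta^\top K_w\theta$, where $K_w$ is the second moment matrix of $P^\perp YZ$ given $w$. Its trace is at most $4kq$. By Cauchy–Schwarz and the choice of $P$,
$$\|K_w\|\le\kappa:=4k^2q/(\rho r).$$
For a fixed value of $w$, a uniform sign vector $\theta'$ and a standard Gaussian vector $z$,
$$\mathbb Ee^{\theta'^\top K_w\theta'/(4\kappa)}=\mathbb Ee^{\langle\theta',K_w^{1/2}z\rangle/\sqrt{2\kappa}}\le\det\Big(I-\frac{K_w}{2\kappa}\Big)^{-1/2}\le e^{2kq/\kappa}.$$
The Donsker–Varadhan inequality now gives
$$I(\Theta;w)\ge\frac{\mathbb Ef^2-8kq}{4\kappa}\ge\frac{\alpha^2\rho\,rq}{1024},$$
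because $q\ge1/c$ is large. ∎

### A.2 Proof of Lemma 2

Let $m'=\lfloor m/2\rfloor$ and $N\in[-1,1]^{m'\times n}$. Let $D$ be a diagonal matrix of random signs, $A=ND/2$, and $E$ the $m'\times n$ all-ones matrix. Feed the algorithm the matrix $M$ with row blocks $(E+A)/2$ and $(E-A)/2$, adding a zero row if $m$ is odd. An orthogonal change of rows turns $\sqrt2M$ into a matrix $M'$ with blocks $E$ and $A$. On success, the transformed output $\hat M'$ has excess at most $2\varepsilon mn$. Moreover, $\|M'\|_{(k)}^2\ge m'n+\|A\|_{(k-1)}^2$.

Let $v_0$ be the constant unit vector of $\mathbb R^n$. For a unit vector $v=xv_0+v'$ with $v'\perp v_0$,
$$\|M'v\|^2\le x^2m'n+2\|Av_0\|^2+\|v'\|^2m'n/2\le m'n+2\|Av_0\|^2.$$
Since $\mathbb E\|Av_0\|^2\le m'/4$, we get $s_1(M')^2\le m'n+3m'$ with probability at least $5/6$.

Let $e$ be the unit vector that is constant on the first block and zero elsewhere. Take a $k$-dimensional space containing the columns of $\hat M'$. Split it orthogonally into a line and a $(k-1)$-dimensional space perpendicular to $e$. The gain of $\hat M'$ is the sum of the gains of its two projections, and the first gain is at most $s_1(M')^2$.

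The second projection is orthogonal to the block $E$. So its second block $\hat A$ has gain at least $\|A\|_{(k-1)}^2-2\varepsilon mn-3m'$ for $A$. Thus $2\hat AD$ has rank at most $k-1$ and excess at most $(24\varepsilon+12/n)m'n$ for $N$. ∎

### A.3 Proof of Lemma 3

The input distributions here and in §A.4 are invariant under column permutations. By averaging and relabeling, we may assume that the algorithm is deterministic, sees the columns in the order $1,\dots,n$, and succeeds with probability at least $1/2$.

Let $N$ be uniform in $\{\pm1\}^{r\times n}$. The input repeats each row of $N$ exactly $\lfloor m/r\rfloor$ times and is padded with zero rows. Averaging a successful output over the copies gives an approximation of $N$ with excess at most $2\varepsilon rn\le2k\sqrt{rn}/C_1$. Write it as $YZ'$, where $Y$ has $k$ orthonormal columns. With $H=NN^\top-nI$, its gain is
$$kn+\operatorname{tr}(Y^\top HY)-\|Y^\top N-Z'\|_F^2.$$

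With probability at least $0.95$, we have $\|H\|\le C_0\sqrt{rn}$ and $\|H\|_F^2\ge r^2n/2$, for a constant $C_0\ge1$. The first bound comes from Proposition 14. The second is Chebyshev's inequality, as the $H_{ij}^2$ with $i<j$ are pairwise independent, with mean $n$ and variance at most $2n^2$.

Since $\operatorname{tr}H=0$, the positive eigenvalues of $H$ sum to at least $\|H\|_F^2/(2\|H\|)\ge r\sqrt{rn}/(4C_0)$. Put $\gamma=1/(16C_0)$. Then at least $r/(8C_0^2)\ge k$ eigenvalues exceed $2\gamma\sqrt{rn}$. For large $C_1$, success therefore implies
$$\operatorname{tr}(Y^\top HY)\ge\gamma k\sqrt{rn},\qquad\|Y^\top N-Z'\|_F^2\le C_0k\sqrt{rn}. \tag{9}$$

Let $\rho$ be a small constant and $q=\lfloor\rho n\rfloor$. Let $\Theta$ be the first $q$ columns of $N$, $\xi$ the other columns, $w$ the state at time $q$, and $Z$ the first $q$ columns of $Z'$. Split $H=H_1+H_2$, with $H_1=\Theta\Theta^\top-qI$.

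A projector $P(w)$ of rank at most $\rho r$ is independent of $H_2$. By Proposition 14, with probability at least $0.95$ both $\|H_1\|$ and $\|PH_2P\|$ are $O(\sqrt{\rho rn})$. Fix $\rho$ so that this gives $\|PHP\|\le\gamma\sqrt{rn}/2$. Then (9) yields
$$\frac{\gamma k\sqrt{rn}}2\le\operatorname{tr}\big(Y^\top(H-PHP)Y\big)\le2C_0\sqrt{rn}\,\sqrt k\,\|P^\perp Y\|_F.$$
This is the second condition of (4), with $\alpha=(\gamma/(4C_0))^2$. The first condition follows from (9), and $r\le cq$ holds, because $r\le n/C_1^2$. All these events occur together with probability at least $0.4$. Lemma 1 gives $S\ge I(\Theta;w)=\Omega(rn)$. ∎

### A.4 Proof of Lemma 4

*The instance.* Let $\rho=1/800$, and let $c=c(1/6,\rho)$ be given by Lemma 1. For a large constant $C_2$, chosen before $C_1$, set
$$h=C_2g^2,\qquad\tau^2=\frac c{2h},\qquad n_0=\Big\lfloor\frac n{2r}\Big\rfloor,\qquad n_1=n_0+g.$$
The hypotheses give $n_0\ge C_1g^3/3\ge2h$, $m\ge n$ and $r\le cm$.

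Divide $r$ *types* into $k$ equal groups. In each group, choose one *special* type uniformly and independently. Special types have $n_1$ columns each, other types have $n_0$, and the remaining columns are zero.

Draw independent uniform $H,\Theta\in\{\pm1\}^{r\times m}$. Given these, the entries of the nonzero columns are independent signs, and entry $i$ of a column of type $j$ has mean $(H_{ji}+\tau\Theta_{ji})/2$. Give all $n$ columns independent uniform arrival times in $[0,1]$ and sort them. If $B\in\{0,1\}^{r\times n}$ records the types, the resulting matrix is
$$N=\tfrac12(H+\tau\Theta)^\top B+\Xi,$$
where $\Xi$ is the centered noise.

*The variables $w$ and $\xi$.* Call a column *early* if it arrives before time $1-\beta$, where $\beta=h/n_0$. If type $j$ has $e_j$ early columns, draw a pool of $n_1-e_j$ further columns of that type, and take its late columns from the front of this pool. This does not change the law of $N$.

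Let $w$ consist of $H$, the sequence of early types, the pools, and the state after the early columns. Given $(\Theta,w)$, the law of the special set and of the late type sequence depends only on the early counts. We generate both from these counts and an independent seed $\xi$. Then $B$ and the output $\hat N$ are functions of $(w,\xi)$.

The pools contain at most $r(g+h)\le2rh$ columns in expectation. Each of their entries has relative entropy at most $\tau^2/3$ with respect to its law for $\tau=0$. Hence
$$I(\Theta;w)\le S+2rhm\tau^2/3=S+crm/3. \tag{10}$$

*Consequences of success.* Given $B$, the rows of $N$ are independent with covariance $K=aB^\top B+(1-a)D$. Here $a=(1+\tau^2)/4\in[1/4,1/2]$, and the diagonal matrix $D$ indicates the nonzero columns. The rows of $\Xi$ have covariance $(1-a)D$. By Hoeffding's lemma, both satisfy the hypothesis of Proposition 14. Since $\|K\|=O(n/r)$ and $\operatorname{tr}K\le n$, with probability at least $0.99$,
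$$\|N^\top N/m-aB^\top B\|=O\big(1+n/\sqrt{rm}\big)\le g/100,\qquad\|\Xi\|^2=O(m).$$

Let $V$ have $k$ orthonormal columns whose span contains the rows of $\hat N$. On success, both $\|N\|_{(k)}^2-\|NV\|_F^2$ and $\|NV-\hat NV\|_F^2$ are at most $\varepsilon mn\le kgm/100$. The first bound gives $\|BV\|_F^2\ge kn_1-0.12kg$.

Set $Y=BV/\sqrt{n_1}$, so that $\|Y\|\le1$, and let $Y_{\rm sp}$ consist of its special rows. The rows of $B$ are orthogonal, so $\|BV\|_F^2\le kn_0+g\|Y_{\rm sp}\|_F^2$. Therefore
$$\|Y_{\rm sp}\|_F^2\ge0.88k. \tag{11}$$
For $Z=(2\hat NV-H^\top BV)^\top/(\tau\sqrt{n_1})$,
$$\|Y^\top\Theta-Z\|_F^2=\frac{4\|NV-\hat NV-\Xi V\|_F^2}{\tau^2n_1}=O\Big(\frac{C_2g^3}{c\,n_0}\Big)km\le ckm,$$
provided that $C_1$ is large. This is the first condition of (4), with $q=m$.

*The special types are still hidden.* Let $d_0$ be the total variation distance between $\mathrm{Bin}(n_1,1-\beta)$ and $\mathrm{Bin}(n_0,1-\beta)$. The first law is a mixture of shifts of the second by at most $g$. A unit shift moves a unimodal law by its largest atom, which here is $O(h^{-1/2})$. So $d_0=O(g/\sqrt h)$, and we fix $C_2$ to make $d_0\le1/1600$.

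Let $P(w)$ have rank at most $\rho r$, and let $j$ be the special type of one group. The variable $w$ depends on $j$ only through the early counts. Ignoring the $g$ extra columns of type $j$ makes these counts independent of $j$, and moves the joint law by at most $d_0$. Consequently, $\mathbb EP_{jj}$ is at most $2d_0$ plus the expected average of the diagonal of $P$ over that group. Summing over the groups,
$$\mathbb E\sum_{j\ \rm special}P_{jj}\le2kd_0+\rho k\le k/400.$$
With probability at least $0.99$, this sum is at most $k/4$, and then $\|(PY)_{\rm sp}\|_F\le\sqrt k/2$. With (11), we obtain $\|P^\perp Y\|_F^2\ge(\sqrt{0.88}-1/2)^2k\ge k/6$.

Thus (4) holds with probability at least $0.48$. Lemma 1 and (10) give $S\ge2crm/3$. ∎

### A.5 Proof of Theorem 5

First take $k$ uniform binary rows, repeat each $\lfloor m/k\rfloor$ times, and pad with zeros. This matrix has rank at most $k$. Averaging a successful output over the copies and rounding recovers all but a fraction $8\varepsilon\le0.08$ of the $kn$ bits. Fixing the order and the random string, and counting Hamming balls, gives $S=\Omega(kn)$. Repeating columns instead gives $S=\Omega(km)$.

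Let $(m',n,k',\varepsilon')$ be the parameters of Lemma 2, and let $g=\lceil C_1(1+n\varepsilon'/k')\rceil=\Theta(1+n\varepsilon/k)$. Treating $n\varepsilon\le k$ and $n\varepsilon>k$ separately shows that
$$\Psi=O\big(k(m+n)+\min(mn,n^2/g^2)+mn/g^3\big).$$

For the second term, take $r=\lfloor\min(m',n/g^2)\rfloor$. Either Lemma 3 applies, or $r<C_1k'$ and the term is $O(kn)$.

For the third term, let $r$ be the largest multiple of $k'$ with $C_1g^3r\le n$. If $r=0$, the term is $O(km)$. Otherwise $r=\Theta(n/g^3)$. In that case either Lemma 4 applies, or $m=O(ng)$ and the third term is at most a constant times the second. ∎

### A.6 Proof of Lemma 6

We use the following form of Theorem 2.2 in [Tro11].

**Proposition 15 (Matrix Chernoff)** *Consider a finite family of positive semidefinite $d\times d$ matrices with average $I$ and norms at most $R$. For $0\le x\le1$, the average of $q$ of them, sampled without replacement, is within $x$ of $I$ except with probability at most $2de^{-qx^2/(3R)}$.*

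Let $\nu^2=6\log(2dq/p)/q$. We may assume $\nu\le1$. Set $j_*=\lfloor\log_2(1/\nu)\rfloor$ and $\Delta=\Sigma'-\Sigma$. For $0\le j\le j_*$, let $T_j$ be the spectral projector of $\Sigma$ for $[0,4^{-j}]$, and let $T_{j_*+1}=0$.

With $\mu=4^{-j}$, apply Proposition 15 to the matrices $(\Sigma+\mu I)^{-1/2}(yy^\top+\mu I)(\Sigma+\mu I)^{-1/2}$, taking $R=2/\mu$ and $x=\nu2^j$. With probability at least $1-p$, this gives $\|T_j\Delta T_j\|\le2\nu2^{-j}$ for all $j$.

Let $\zeta=8\nu(j_*+1)$, $A=(\Sigma+\zeta^2I)^{1/2}$ and $P_j=T_j-T_{j+1}$. On the range of $P_j$, the eigenvalues of $A$ are at least $2^{-j-1}$. Also, $\Delta=\sum_j(P_j\Delta T_j+T_{j+1}\Delta P_j)$. The symmetric matrix
$$E=\int_0^\infty e^{-xA}\Delta e^{-xA}\,dx$$
therefore satisfies $AE+EA=\Delta$ and $\|E\|\le\zeta$. It follows that $A+E\succeq0$ and $(A+E)^2=\Sigma'+\zeta^2I+E^2$. Using twice the inequality $\|A_1^{1/2}-A_2^{1/2}\|\le\|A_1-A_2\|^{1/2}$ for positive semidefinite matrices, we get $\|\Sigma'^{1/2}-\Sigma^{1/2}\|\le4\zeta$. ∎

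### A.7 Proof of Lemma 7

Write $y=Z_T^\top h$ with $\|h\|\le2/s$, and let $K_j=I-Q_jQ_j^\top$. By (7) and (5), $\|Z_TK_j^{1/2}\|\le2^{-j/2}$ and $\|X_TK_j^{1/2}\|=O(2^{-j/2})$ for $j\le J$. Since $y-y_j=K_jZ_T^\top h$,
$$\|y-y_j\|=O(2^{-j/2}/s),\qquad\|X_T(y-y_j)\|=O(2^{-j}/s).$$
For $j\ge j_0$, it follows that $\|X_Ty_j\|=O(s)$. We also have $\|y_j\|\le1$.

With $\eta_j=\eta^22^{j/2}=O(\eta)$, inequality (5) implies that for all $x,x'$,
$$|\langle X_T^jx,X_T^jx'\rangle-\langle X_Tx,X_Tx'\rangle|\le\eta_j\big(\|x\|\|X_Tx'\|+\|X_Tx\|\|x'\|\big)+\eta_j^2\|x\|\|x'\|.$$
For $j=j_0$ and $x=x'=y_{j_0}$, the right side is $O(\eta^2)$, as $\eta_{j_0}=O(\eta^2/s)$. For $j>j_0$, $x=y_j-y_{j-1}$ and $x'=y_j+y_{j-1}$, it is $O(\eta_j(2^{-j/2}+2^{-j}/s)+\eta^2)=O(\eta^2)$.

The sum telescopes, so $\hat q(y)=\|X_Ty_J\|^2+O(J\eta^2)$. Finally, $\|X_Ty_J\|^2=\|X_Ty\|^2+O(2^{-J})$. ∎

### A.8 Proof of Lemma 8

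We need a weighted form of the Davis–Kahan theorem [DK70].

**Lemma 16** *Let $A,A'\succeq0$ with $\|A-A'\|\le\eta$. Let $P$ project onto eigenvectors of $A$ with eigenvalues at least $a>0$. Let $P'$ project onto eigenvectors of $A'$ with eigenvalues at most $2a/3$. Then $a\|PP'\|\le\|APP'\|\le3\eta$.*

**Proof:** The first inequality is immediate. With the identity $APP'=P(A-A')P'+PP'A'P'$, it gives $\|APP'\|\le\eta+\frac23\|APP'\|$. ∎

Let $A=|X_T|$. If $s=100\eta$, then $\|AV\|_F^2\ge\|AP_+\|_F^2\ge\|A\|_{(k)}^2-k(2s+\eta)^2$, and we are done.

Otherwise, $s_k(X_T)$ and $s_k(Z_T)$ are within $3\eta$ of $s$, so $k_0=k-\operatorname{rank}P_+$. Let $P_*$ project onto the top $k$ eigenvectors of $A$. Lemma 16, applied to $A$ and $|Z_T|$ in both orders, gives
$$\|AP_*P_-\|\le3\eta,\qquad\|AP_+P_*^\perp\|\le4\eta,\qquad\|P_+P_*^\perp\|\le2\eta/s.$$
Set $N=P_+ +P_0P_*P_0$, so that $I-N=P_- +P_0P_*^\perp P_0$. Since $A$ commutes with $P_*$,
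$$\operatorname{tr}A^2(P_*-N)\le\operatorname{tr}\big(AP_*(I-N)P_*A\big)=\|AP_*P_-\|_F^2+\|AP_*P_0P_*^\perp\|_F^2=O(k\eta^2).$$
The last step uses $P_*P_0P_*^\perp=-P_*(P_+ +P_-)P_*^\perp$.

Next, $0\preceq P_0P_*P_0\preceq P_0$, and
$$\operatorname{tr}(P_0P_*P_0)\le k-\operatorname{tr}(P_+P_*)=k_0+\|P_+P_*^\perp\|_F^2=k_0+O(k\eta^2/s^2).$$
As $\|P_0A^2P_0\|=O(s^2)$, the top $k_0$ eigenvalues of $P_0A^2P_0$ sum to at least $\operatorname{tr}(A^2P_0P_*P_0)-O(k\eta^2)$. By Lemma 7, using $\hat q$ in place of this quadratic form loses another $O(kJ\eta^2)$. Hence $\|AV\|_F^2\ge\operatorname{tr}(A^2N)-O(kJ\eta^2)$, which proves the lemma. ∎

### A.9 Proof of Lemma 9

Let $\Sigma=XX^\top$ have eigenvalues $\lambda_i$ and eigenvectors $u_i$. Note that $\lambda_k=O(s^2)$. Let $\Pi$ project onto $u_1,\dots,u_k$, and set $D=\Pi-UU^\top$ and $e=\operatorname{tr}\Sigma D$. With $\pi_i=\|U^\top u_i\|^2$,
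$$e=\sum_{i\le k}(\lambda_i-\lambda_k)(1-\pi_i)+\sum_{i>k}(\lambda_k-\lambda_i)\pi_i+\lambda_k\Big(k-\sum_i\pi_i\Big)\ge\sum_i|\lambda_i-\lambda_k|\,\|Du_i\|^2.$$
The matrix $D$ has norm at most 1 and rank at most $2k$, so
$$\|DX\|_F^2\le e+2k\lambda_k. \tag{12}$$

By (6), we can write $X_TX_T^\top-\Sigma=\kappa(\Sigma^{1/2}E+E\Sigma^{1/2}+E^2)$, with $\|E\|\le\eta$ and $|\kappa|\|E\|\le2\eta^2/s$:

- In case (a), take $\kappa=1$ and use $L/\sqrt t\le\eta^2/s$.
- In case (b), use $X_TX_T^\top-\Sigma=-(b/t)(X_FX_F^\top-\Sigma)$.
- In case (c), take $\kappa=0$.

Lemma 8 and (8) give $\operatorname{tr}(X_TX_T^\top D)\le O(kJ\eta^2)$. With (12), we get
$$e\le O(kJ\eta^2)+O(\eta^2/s)\sqrt{k(e+2k\lambda_k)},$$
and so $e=O(kJ\eta^2)$.

Applying (6) to $Y$ transfers (8) to all columns: $\|X^\top U-Z^\top G\|=O(\eta)$. Lemma 16, for $|Z_T^\top|$ and $|Z_B^\top|$, gives $\|(I-WW^\top)G\|\le12\eta/s$. Moreover, $\|Z^\top(I-WW^\top)\|\le s/3+\eta$. Hence
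$$\|\hat V-Z^\top G\|\le5\eta,\qquad\|\hat V-X^\top U\|=O(\eta). \tag{13}$$

The singular values of $Z_T^\top G$ are at least $s/2$. By (6) and (13), those of $\hat V$ are at least $s/2-6\eta\ge s/3$. Finally,
$$\|XP\|_F^2\ge\|U^\top XP\|_F^2\ge\|X^\top U\|_F^2-\|X^\top U-\hat V\|_F^2\ge\|X\|_{(k)}^2-e-O(k\eta^2).\qquad∎$$

### A.10 Proof of Lemma 10

Let $\Gamma=|\hat V|$ and $U_*=X\hat V\Gamma^{-2}$, so that $XP=U_*\hat V^\top$. In the notation of §A.9,
$$X-U\hat V^\top=\Pi^\perp X+DX+U(X^\top U-\hat V)^\top.$$
By (12) and (13), $\|X-U\hat V^\top\|_{(k)}=O(s\sqrt{kJ})$. Multiplying on the right by $P^\perp$, and then by $\hat V\Gamma^{-2}$ instead, gives
$$\|XP^\perp\|_{(k)}=O(s\sqrt{kJ}),\qquad\|U_*\|_F=O(\sqrt{kJ}).$$

Define
$$R=\big[\,I,\ -U_*\tilde G^\top\big],\qquad\Phi=\begin{bmatrix}0\\ \tilde G\Gamma^{-1}\end{bmatrix}.$$
Then $RY=XP^\perp$ and $\|\Phi\|\le3/s$. The matrix $Y^\top\Phi=\hat V\Gamma^{-1}$ has orthonormal columns, and $RYY^\top\Phi=0$. By (6), the singular values of $Y_F^\top\Phi$ are at least $1-3\eta/s\ge0.97$. In particular $\hat U$ is well defined, and
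$$(\hat U-U_*)\Gamma=RY_FY_F^\top\Phi\,\big(\Phi^\top Y_FY_F^\top\Phi\big)^{-1}.$$

Write $A=|Y^\top|$ and $|Y_F^\top|=A+E$, with $\|E\|\le\eta$. Since $\Phi$ has rank at most $k$,
$$\|RY_FY_F^\top\Phi\|_F=\|R(AE+EA+E^2)\Phi\|_F\le\frac{3\eta}s\|XP^\perp\|_{(k)}+\Big(\eta+\frac{3\eta^2}s\Big)\|R\|_{(k)}=O(\eta\sqrt{kJ}).$$
The lemma follows, as $\|\hat U\hat V^\top-XP\|_F=\|(\hat U-U_*)\Gamma\|_F$. ∎

### A.11 Precision in Theorems 11 and 13

Let $\zeta=(\varepsilon/(2mn))^{C'}$ for a large constant $C'$, and round the entries of $M$ to multiples of $\zeta$. Before rescaling, $Z_B$ and $Z_TZ_T^\top$ can then be stored exactly. We keep them, together with the sketches at time $t$. The matrices $W$ and $G$ are functions of this part of the state, so they need not be rounded.

All other arrays are rounded after each column. They change only by appending, by addition, and by multiplication by contractions, so their errors add up to $\mathrm{poly}(mn/\varepsilon)\,\zeta$. If $Q_j$ is defined by the contractions actually applied, (7) holds up to an error of the same size. Every matrix that we invert has singular values at least $1/\mathrm{poly}(mn/\varepsilon)$.

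The errors in $\hat q$ and in the output are therefore $\mathrm{poly}(mn/\varepsilon)\,\zeta$. The analysis uses $\hat q$ only through Lemma 7, so for large $C'$ the excess for $M$ remains at most $\varepsilon mn$. ∎

### A.12 Comparison of (1) and (3)

Let $\hat M$ have rank at most $k$, and let $d=\|\hat M-M^{(k)}\|_F$. Its excess is $d^2-2\langle M-M^{(k)},\hat M\rangle$, so we may assume $s_k(M)>0$.

Let $\Pi$ and $P_*$ project onto the column and row spaces of $M^{(k)}$, and let $P$ project onto the row space of $\hat M$. Then $\|\Pi^\perp\hat M\|_F\le d$ and $\|PP_*^\perp\|_F\le\|P_*P^\perp\|_F\le d/s_k(M)$. Hence
$$|\langle M-M^{(k)},\hat M\rangle|\le s_{k+1}(M)\,\|\Pi^\perp\hat M\|_F\,\|PP_*^\perp\|_F\le d^2,$$
and the excess is at most $3d^2$. ∎
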